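# Arithmetic limits to universality for sparse linear regression with sublinear sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression with $k=n^\alpha$ expected nonzero coefficients from a fixed finite alphabet, where $0<\alpha<1$. There are $\delta k$ observations, the design is i.i.d., and the noise variance is $k^{-\beta}$. For $\beta\le1$ we prove that the leading-order mutual information, and the minimum mean-square error (MMSE) away from its threshold, are the same for every centred unit-variance design law. This range is optimal. For every $\beta>1$, a design matching any prescribed number of Gaussian moments can have trivial MMSE where the Gaussian design has vanishing MMSE.

We determine the leading-order mutual information for every finitely supported design. When its atoms and the signal letters are algebraic, the answer is expressed by ranks over $\mathbb Q$, and universality holds exactly up to an explicit exponent $\beta_c$. We also obtain the MMSE under uniqueness and non-degeneracy conditions, and exhibit a degenerate family in which the classical replica formula reappears. Finally, for Rademacher designs, the uniform prior on $\{1,\theta\}$ with $\theta$ irrational, and $\beta=2$, a sharp threshold exists if and only if $\theta$ has irrationality exponent $2$.

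## 1. Introduction

Recovering a sparse vector from a few noisy linear observations is a basic problem in compressed sensing, pooled testing and multiuser detection. Its fundamental limits are usually computed for a Gaussian design. With proportional dimensions and fixed noise, nothing is lost by doing so, because the limits are universal over i.i.d. designs. Truong (2023) considered a much thinner scaling, with $k=n^\alpha$ nonzero entries from a finite alphabet and only $m=\delta k$ observations. That paper states formulas for the mutual information and the MMSE when the design is Gaussian and the noise variance is bounded below. We ask how far these two restrictions can be relaxed together.

The signal has entropy about $k\log(n/k)$, so each observation must deliver order $\log n$ nats. This requires polynomially small noise, and at that resolution an observation need not look Gaussian. With a $\pm1$ design and letters $1$ and $2$, a noiseless observation has about $\sqrt k$ typical values. With letters $1$ and $\sqrt2$ it has about $k$. We show that such counts, taken over all sub-alphabets, determine the fundamental limits.

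### 1.1 Related Papers

In the proportional regime, the replica prediction of Tanaka (2002) has been proved in considerable generality (Reeves and Pfister, 2019; Barbier et al., 2019). Universality results there include those of Korada and Montanari (2011), Barbier et al. (2019) and Dudeja et al. (2022).

For sublinear sparsity and Gaussian designs, Reeves et al. (2019) proved an all-or-nothing transition for binary signals with $k$ below $\sqrt n$. Luneau et al. (2020) treated finite alphabets with $\alpha>8/9$, fixed noise and $m\asymp k\log(n/k)$. Their MMSE is a staircase in which the largest letters are found first. See Takeuchi (2026) for recent direct and converse theorems.

The closest results for discrete designs concern exact recovery from counts. In noiseless quantitative group testing, the threshold is $2k\log(n/k)/\log k$ (Djackov, 1975; Feige and Lellouche, 2020; Gebhard et al., 2022). This agrees with the rank-one case of Theorem 7. In the pooled data problem each test returns a histogram, and sharp bounds are known for labels of positive density (El Alaoui et al., 2019; Scarlett and Cevher, 2017). We use two devices familiar from this literature: revealing some of the labels, and counting competitors by their overlap with the signal. In our model, how much of the histogram survives in one noisy real number is part of the problem.

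Arithmetic effects are known for the degrees of freedom of interference channels (Etkin and Ordentlich, 2009; Motahari et al., 2014). We take from that work the idea of bounding minimum distances by Diophantine inequalities. Rational independence has also been used to design recovery procedures and sensing matrices (Gamarnik et al., 2021; Fukshansky et al., 2018). We know of no earlier formula for the mutual information or MMSE of sparse regression that exhibits this dependence, or that locates the end of universality.

### 1.2 Contributions

Throughout, the alphabet and the design law are fixed as $n\to\infty$.

- We find the leading-order mutual information for every finitely supported design, every real alphabet and every noise sequence. When the limiting potential has a unique minimizer, we bound the MMSE. The bounds coincide unless two letters are confusable in the sense of Section 3 (Theorem 1).
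- We prove that $\beta\le1$ is the exact range of universality over all designs (Corollaries 4 and 8). For each finitely supported algebraic design and algebraic alphabet, we find the exact range $\beta\le\beta_c$ (Theorem 7).
- We show that the MMSE may have no limit. In a two-letter model, the interval of $\delta$ on which it oscillates is determined by an irrationality exponent (Theorem 9).
- For a family with confusable letters, we show that the MMSE is given by the proportional-regime replica potential, provided that potential has a unique minimizer (Theorem 11).

We do not determine the MMSE for all alphabets with confusable letters, and we make no claims about efficient algorithms.

### 1.3 Paper Organization

Section 2 defines the model. Section 3 proves the general formula, Section 4 derives its arithmetic consequences, and Section 5 evaluates examples. Three lemmas are proved in the appendices.

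## 2. Problem Settings

### 2.1 Problem settings

Fix $\alpha\in(0,1)$ and $\delta>0$, and put $k=n^\alpha$ and $m=\lfloor\delta k\rfloor$. We observe $\mathbf A\in\mathbb R^{m\times n}$ and
$$\mathbf Y=\mathbf A\mathbf S+\sqrt{\Delta_n}\,\mathbf W,$$
where $\mathbf A,\mathbf S,\mathbf W$ are independent and satisfy the following.

1. The entries of $\boldsymbol\Xi=\sqrt m\,\mathbf A$ are i.i.d. copies of a variable $\xi$ with mean $0$ and variance $1$.
2. The $S_i$ are i.i.d. Each is $0$ with probability $1-k/n$ and is otherwise drawn from $P_0$. The law $P_0$ has masses $p_a>0$ on a set $\mathcal A$ of $B$ nonzero reals, called letters.
3. $\mathbf W\sim\mathcal N(0,\mathbf I_m)$.

The noise has *exponent* $\beta\in[0,\infty)$ if $\Delta_n=k^{-\beta+o(1)}$. We study
$$i_n=\frac{I(\mathbf S;\mathbf Y\mid\mathbf A)}{k\log(n/k)},\qquad \mathrm{mmse}_n=\frac1k\,\mathbb E\big\|\mathbf S-\mathbb E[\mathbf S\mid\mathbf Y,\mathbf A]\big\|^2 .$$
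The zero estimator has normalized error $E_0=\sum_ap_aa^2$.

### 2.2 Notations

We multiply $\mathbf Y$ by $\sqrt m$, so that $\mathbf Y=\boldsymbol\Xi\mathbf S+\sigma\mathbf W$ with $\sigma^2=m\Delta_n$. Put
$$K=\sqrt k,\qquad \Lambda=k\log(n/k),\qquad \gamma=\frac{\alpha\delta}{2(1-\alpha)} .$$
Then $m\log K=(\gamma+o(1))\Lambda$, and noise exponent $\beta$ means $\sigma=K^{1-\beta+o(1)}$. Let
$$\mathcal D=\{a-b:\ a\in\mathcal A,\ b\in\mathcal A\cup\{0\},\ a\ne b\}\supseteq\mathcal A .$$

The concentration function is $Q(Z;t)=\sup_y\mathbb P(y\le Z\le y+t)$. It does not increase when an independent variable is added to $Z$. We write $W$ for an independent standard Gaussian, and w.h.p. for "with probability tending to one". Constants $c,C$ do not depend on $n$.

## 3. Information-Theoretic Fundamental Limits

We assign to each $T\subseteq\mathcal D$ a number $\rho_n(T)$, with $\rho_n(\emptyset)=0$, in two cases.

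**Case F.** The law of $\xi$ has finite support $\{t_0,\dots,t_\ell\}$, and $\Delta_n\ge0$ is arbitrary. Let $d=\ell|T|$, and let $\mathbf g\in\mathbb R^d$ list the numbers $a(t_l-t_0)$ for $a\in T$ and $1\le l\le\ell$. We count their approximate integer relations:
$$M_n(T)=\#\{\mathbf z\in\mathbb Z^d:\ \|\mathbf z\|_\infty\le K,\ |\langle\mathbf z,\mathbf g\rangle|\le\sigma\},\qquad \rho_n(T)=d-\frac{\log M_n(T)}{\log K}. \tag{1}$$

**Case G.** The noise has exponent $\beta$, and either $\beta\le1$ or $\xi$ satisfies Cramér's condition $\limsup_{|u|\to\infty}|\mathbb Ee^{\mathrm iu\xi}|<1$. We set $\rho_n(T)=\beta$ for $T\neq\emptyset$. Gaussian designs belong to this case for every $\beta$.

If both cases apply, either definition may be used. Define the potential
$$f_n(T)=P_0(\mathcal A\setminus T)+\gamma\rho_n(T),\qquad T\subseteq\mathcal A .$$
When $\rho_n\to\rho$, write $f$ for the limit of $f_n$. If $f$ has a unique minimizer $T_*$, call two distinct letters $a,b\notin T_*$ *confusable* if neither $\rho(T_*\cup\{a-b\})$ nor $\rho(T_*\cup\{b-a\})$ exceeds $\rho(T_*)$.

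**Theorem 1.** *In Case F or G,*
$$i_n-\min_{T\subseteq\mathcal A}f_n(T)\to0. \tag{2}$$
*Suppose that $\rho_n\to\rho$ along a sequence of $n$, and that $f$ has a unique minimizer $T_*$. Then, along that sequence,*
$$-o(1)\le\mathrm{mmse}_n-\sum_{a\in T_*}p_aa^2\le\sum_{\{a,b\}\ \mathrm{confusable}}\frac{p_ap_b}{p_a+p_b}(a-b)^2+o(1). \tag{3}$$
*In particular, $\mathrm{mmse}_n\to\sum_{a\in T_*}p_aa^2$ if no pair is confusable.*

**Remark 2.**

- The set $T_*$ consists of the letters that stay hidden. The proof shows that a posterior sample finds the set of positions occupied by the other letters, up to $o(k)$ errors.
- We normalize the information by $k\log(n/k)$, the order of $H(\mathbf S)$, whereas Truong (2023) normalizes by $k$. No result of that paper is used here.

**Proof.** If $\Delta_n=0$ in Case F, replace it by a positive number so small that every $M_n(T)$ is unchanged and $i_n,\mathrm{mmse}_n$ change by at most $1/n$. This is possible because $(\boldsymbol\Xi,\mathbf S)$ takes finitely many values. So assume $\sigma>0$. The numbers $\rho_n(T)$ are bounded, so by passing to subsequences we may assume $\rho_n\to\rho$. Write $f_*=\min f$.

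The design enters only through the following lemma, proved in Appendix A.

**Lemma 3.** *Fix $T\subseteq\mathcal D$ and $\varepsilon\in(0,1)$. For deterministic $\mathbf x\in\mathbb R^n$, let $Z=(\boldsymbol\Xi\mathbf x)_1$. The following hold uniformly in $\mathbf x$.*

*(a) If all nonzero entries of $\mathbf x$ lie in $T$, then $I(Z;Z+\sigma W)=O(\log n)$. If there are also at most $2k$ of them, then $I(Z;Z+\sigma W)\le(\rho_n(T)+o(1))\log K$.*

*(b) If every element of $T$ occurs at least $\varepsilon k$ times in $\mathbf x$, then $Q(Z;\sigma)\le K^{-\rho_n(T)+o(1)}$.*

*Step 1: upper bound on the information.* Fix $T\subseteq\mathcal A$. Let $\mathbf S^T$ keep the entries of $\mathbf S$ that lie in $T$ and set the others to zero. Let $\boldsymbol\nu$ record how often each letter occurs. Then
$$H(\mathbf S-\mathbf S^T)=(P_0(\mathcal A\setminus T)+o(1))\Lambda,\qquad H(\boldsymbol\nu)=O(\log n).$$
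Reveal these two objects and use subadditivity of the differential entropy $h$ to get
$$I(\mathbf S;\mathbf Y\mid\boldsymbol\Xi)\le H(\mathbf S-\mathbf S^T)+H(\boldsymbol\nu)+m\Big[h\big((\boldsymbol\Xi\mathbf S^T)_1+\sigma W\mid\boldsymbol\nu\big)-h(\sigma W)\Big].$$
Given $\boldsymbol\nu$, the variable $(\boldsymbol\Xi\mathbf S^T)_1$ has the law of $(\boldsymbol\Xi\mathbf x)_1$ for a deterministic $\mathbf x$. Since $\mathbb P(\|\mathbf S\|_0>2k)\to0$, Lemma 3(a) gives $i_n\le f(T)+o(1)$. Hence
$$\limsup i_n\le f_*. \tag{4}$$

*Step 2: a first moment.* Let $\pi$ be the prior law of $\mathbf S$, and put
$$\mathcal Z=\sum_{\mathbf x}\pi(\mathbf x)\,e^{-\|\mathbf Y-\boldsymbol\Xi\mathbf x\|^2/(2\sigma^2)}\le1 .$$
Then $I(\mathbf S;\mathbf Y\mid\boldsymbol\Xi)=-\mathbb E\log\mathcal Z-m/2$. Call a vector *typical* if each letter $a$ occurs $kp_a\pm k^{2/3}$ times. The signal is typical w.h.p.

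Condition on a typical $\mathbf S=\mathbf s$. For typical $\mathbf x$, define the array $\mathbf N$ by
$$N_{ab}=\#\{i:x_i=a,\ s_i=b\},\qquad a,b\in\mathcal A\cup\{0\}.$$
Let $\mathcal Z(\mathbf N)$ be the contribution to $\mathcal Z$ of the typical vectors with this array. For fixed $\varepsilon\in(0,1)$, put
$$L=\sum_{a,b\in\mathcal A}N_{ab},\qquad D=\{a-b:\ a\in\mathcal A,\ b\ne a,\ N_{ab}\ge\varepsilon k\},$$
$$F(\mathbf N)=\frac Lk+\gamma\max_{D'\subseteq D}\rho(D').$$

The supports of these vectors meet that of $\mathbf s$ in $L$ positions. Their total prior mass is therefore at most $2^{2k}(k/n)^L$. Cutting the line into intervals of length $\sigma$ shows that, for any $Z$ independent of $W$,
$$\mathbb Ee^{-(Z-\sigma W)^2/(2\sigma^2)}\le2\sum_{j\ge0}e^{-j^2/2}\,Q(Z;\sigma)\le4Q(Z;\sigma).$$
Apply this to the $m$ independent rows of $\boldsymbol\Xi(\mathbf x-\mathbf s)$, and use Lemma 3(b) for each $D'\subseteq D$. Uniformly in $\mathbf s$ and $\mathbf N$, we get
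$$\mathbb E[\mathcal Z(\mathbf N)\mid\mathbf S=\mathbf s]\le e^{-\Lambda(F(\mathbf N)-o(1))}.$$
There are polynomially many arrays. Markov's inequality with a factor $e^k=e^{o(\Lambda)}$ shows that w.h.p.
$$\mathcal Z(\mathbf N)\le e^{-\Lambda(F(\mathbf N)-o(1))}\quad\text{for all }\mathbf N. \tag{5}$$

Let $R=\{a\in\mathcal A:N_{a0}\ge\varepsilon k\}\subseteq D$ and $L_R=\sum_{a\in R,\,b\in\mathcal A}N_{ab}$. For a letter $a\notin R$ and large $n$, typicality gives $\sum_{b\in\mathcal A}N_{ab}\ge(p_a-2\varepsilon)k$. Therefore
$$F(\mathbf N)\ge f_*-2B\varepsilon+\big[f(R)-f_*\big]+\frac{L_R}k+\gamma\Big[\max_{D'\subseteq D}\rho(D')-\rho(R)\Big]. \tag{6}$$
The last three terms are nonnegative.

*Step 3: convergence of $\log\mathcal Z$.* Let $\mathbf X$ be a posterior sample, conditionally independent of $\mathbf S$ given the data. Its law is $\pi$, so the posterior mass of the typical vectors tends to one in probability. Thus $\mathcal Z\le2\sum_{\mathbf N}\mathcal Z(\mathbf N)$ w.h.p.

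Put $\zeta_n=-\Lambda^{-1}\log\mathcal Z\ge0$. By (5) and (6), $\zeta_n\ge f_*-3B\varepsilon$ w.h.p. for every $\varepsilon$. Hence $\mathbb E(f_*-\zeta_n)_+\to0$. By (4), $\limsup\mathbb E\zeta_n\le f_*$. Together these give
$$\mathbb E|\zeta_n-f_*|\to0, \tag{7}$$
which proves (2).

*Step 4: the MMSE.* Now let $\mathbf N$ be the array of $(\mathbf X,\mathbf S)$. By (5) and (7), $F(\mathbf N)<f_*+\varepsilon$ w.h.p. On this event, each of the last three terms of (6) is below $3B\varepsilon$.

For small $\varepsilon$, the first of these terms forces $R=T_*$. The second gives $L_{T_*}\le3B\varepsilon k$. The third gives $N_{ab}<\varepsilon k$ whenever $\rho(T_*\cup\{a-b\})>\rho(T_*)$.

For $(a,b)\ne(0,0)$, the variables $N_{ab}/k$ are bounded in $L^2$. Also $\mathbb EN_{ab}=\mathbb EN_{ba}$, since $(\mathbf X,\mathbf S)$ is exchangeable. Letting $\varepsilon\to0$, we obtain, for letters $a$ and $b$,
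$$\frac{\mathbb EN_{a0}}k\to p_a\mathbf 1\{a\in T_*\},\qquad \frac{\mathbb EN_{ab}}k\to0\quad\text{if }a\in T_*\text{ or }b\in T_*. \tag{8}$$
The second limit also holds for distinct $a,b\notin T_*$ that are not confusable.

For a confusable pair, write $q_i(a)=\mathbb P(S_i=a\mid\mathbf Y,\boldsymbol\Xi)$. We have $q_i(a)+q_i(b)\le1$, and $xy/(x+y)$ is concave. Hence
$$\mathbb EN_{ab}=\sum_i\mathbb E\,q_i(a)q_i(b)\le\sum_i\mathbb E\frac{q_i(a)q_i(b)}{q_i(a)+q_i(b)}\le k\,\frac{p_ap_b}{p_a+p_b}.$$
Substituting into $k\,\mathrm{mmse}_n=\frac12\mathbb E\|\mathbf X-\mathbf S\|^2=\frac12\sum_{a,b}(a-b)^2\,\mathbb EN_{ab}$ gives (3). ∎

**Corollary 4.** *Let the noise have exponent $\beta$. If $\beta\le1$, then for every design law*
$$i_n\to\min\{1,\gamma\beta\},\qquad \mathrm{mmse}_n\to\begin{cases}E_0,&\gamma\beta<1,\\0,&\gamma\beta>1.\end{cases} \tag{9}$$
*Under Cramér's condition, (9) holds for every $\beta$.*

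**Proof.** In Case G, the unique minimizer is $\mathcal A$ if $\gamma\beta<1$ and $\emptyset$ if $\gamma\beta>1$. In neither case is there a confusable pair. ∎

We call (9) the *Gaussian formulas*. At constant noise they show that the MMSE is trivial for every $\delta$.

## 4. Universality and Its Breakdown

We now evaluate (1). We need a standard counting bound (see Tao and Vu, 2006, Chapter 3) and a consequence of the subspace theorem.

**Lemma 5.** *Let $\mathcal C\subset\mathbb R^d$ be a symmetric convex body and let $t\ge1$. Every translate of $t\mathcal C$ contains at most $(4t+1)^d\,|\mathcal C\cap\mathbb Z^d|$ integer points.*

**Proof.** By a maximal packing and a volume comparison, $(4t+1)^d$ translates of $\mathcal C/2$ cover $t\mathcal C$. Two integer points in one such translate differ by a point of $\mathcal C\cap\mathbb Z^d$. ∎

**Lemma 6** (Schmidt, 1980, Chapter VI). *Let $\omega_1,\dots,\omega_r$ be real algebraic numbers that are linearly independent over $\mathbb Q$. For every $\varepsilon>0$ there is $c>0$ such that $|\langle\mathbf z,\boldsymbol\omega\rangle|\ge c\|\mathbf z\|_\infty^{-(r-1)-\varepsilon}$ for all nonzero $\mathbf z\in\mathbb Z^r$.*

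For a finitely supported design, define
$$r(T)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{a(t_l-t_0):a\in T,\ 1\le l\le\ell\},\qquad \beta_c=\min_{\emptyset\ne T\subseteq\mathcal A}\frac{r(T)}{P_0(T)}.$$

**Theorem 7.** *Let $\xi$ have finite support, let its atoms and all letters be algebraic, and let the noise have exponent $\beta$.*

*(i) For every $T\subseteq\mathcal D$, $\rho_n(T)\to\min\{\beta,r(T)\}$. Consequently*
$$i_n\to\min_{T\subseteq\mathcal A}\Big[P_0(\mathcal A\setminus T)+\gamma\min\{\beta,r(T)\}\Big]. \tag{10}$$

*(ii) For all but finitely many $\delta$, the minimizer $T_*$ is unique and (3) holds. Distinct letters $a,b\notin T_*$ are confusable exactly when $r(T_*\cup\{a-b\})=r(T_*)$.*

*(iii) If $\beta\le\beta_c$, the Gaussian formulas hold for every $\delta$. If $\beta>\beta_c$, both fail on a nonempty open interval of $\delta$.*

*When $\Delta_n=0$, parts (i) and (ii) hold with $\beta=\infty$, for arbitrary real atoms and letters.*

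**Proof.** (i) Let $T\ne\emptyset$ and $r=r(T)$. The image of $\mathbb Z^d$ under $\mathbf z\mapsto\langle\mathbf z,\mathbf g\rangle$ is free of rank $r$. So $\mathbb Z^d$ has a basis whose first $r$ vectors map to rationally independent numbers $\omega_1,\dots,\omega_r$, and whose other vectors map to $0$. If $\sigma=0$, this gives $M_n(T)\asymp K^{d-r}$, as required.

Suppose $\sigma>0$. The change of basis distorts norms by a bounded factor. By Lemma 5, $M_n(T)\asymp K^{d-r}M'$, where
$$M'=\#\{\mathbf z\in\mathbb Z^r:\|\mathbf z\|_\infty\le K,\ |\langle\mathbf z,\boldsymbol\omega\rangle|\le\sigma\}\ge1 .$$
By Lemma 6, the values $\langle\mathbf z,\boldsymbol\omega\rangle$ counted here are at least $cK^{1-r-\varepsilon}$ apart. Hence $M'\le1+K^{r-\beta+\varepsilon+o(1)}$.

Conversely, the points of $\{0,\dots,\lfloor K\rfloor\}^r$ map into an interval of length $CK$. At least $K^r/(1+CK/\sigma)$ of them map into one interval of length $\sigma$. Taking differences gives $M'\ge K^{r-\beta-o(1)}$. Thus $M'=K^{(r-\beta)_+ +o(1)}$, and (i) follows from (1) and (2).

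(ii) The function $r$ is monotone and submodular, and hence so is $\rho=\min\{\beta,r\}$. The minimizers of $f$ are therefore closed under unions and intersections. If there are two minimizers, there are two nested ones $T\subsetneq T'$, and
$$0<P_0(T'\setminus T)=\gamma\big(\rho(T')-\rho(T)\big).$$
This allows only finitely many $\gamma$. If $T_*\ne\mathcal A$, then $r(T_*)<\beta$, since otherwise $f(\mathcal A)<f(T_*)$. Adjoining an element to $T_*$ therefore increases $\rho$ exactly when it increases $r$.

(iii) If $\beta\le\beta_c$, then $\rho(T)\ge\beta P_0(T)$ for all $T\subseteq\mathcal A$. Hence
$$f(T)\ge1-P_0(T)+\gamma\beta P_0(T),$$
with equality at $\emptyset$ and $\mathcal A$. So $\min f=\min\{1,\gamma\beta\}$. For $\gamma\beta\ne1$, the minimizer is unique, equals $\emptyset$ or $\mathcal A$, and has no confusable pair. This proves (9).

If $\beta>\beta_c$, choose $T$ with $r(T)<\beta P_0(T)$. Then $f(T)<1$ at $\gamma=1/\beta$, and hence for slightly larger $\gamma$. For such $\gamma$ outside the finite set in (ii), we have $\lim i_n<1$ and $T_*\ne\emptyset$. By (3), $\liminf\mathrm{mmse}_n>0$. ∎

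It follows that the range $\beta\le1$ in Corollary 4 cannot be enlarged by imposing finitely many Gaussian moments.

**Corollary 8.** *For every integer $J\ge2$, there is a finitely supported design law with the first $J$ moments of $\mathcal N(0,1)$ and the following property. For every rational alphabet, every $\beta>1$ and every $\gamma\in(1/\beta,1)$, this design has $\mathrm{mmse}_n\to E_0$, while the Gaussian design has $\mathrm{mmse}_n\to0$.*

**Proof.** Gauss–Hermite quadrature with $J+1$ nodes has positive weights. They solve the Vandermonde system for the moments of orders $0,\dots,J$. Move the nodes slightly to rational points and solve the system again. By continuity, the weights remain positive. For the resulting law, $r(T)=1$ for every nonempty $T$, so $T_*=\mathcal A$ when $\gamma<1$. Apply Theorem 7 and Corollary 4. ∎

Without algebraicity, a limiting formula need not exist. The *irrationality exponent* $\mu\in[2,\infty]$ of an irrational $\theta$ is the supremum of those $\nu$ for which $|q\theta-p|\le q^{1-\nu}$ has infinitely many integer solutions with $q\ge1$.

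**Theorem 9.** *Let $\xi$ be uniform on $\{\pm1\}$ and let $\Delta_n=k^{-2}$. Let $P_0$ be uniform on $\{1,\theta\}$, where $\theta$ is irrational with irrationality exponent $\mu$. Put $\gamma_\theta=(1+2/\mu)^{-1}\in[1/2,1]$.*

*(i) If $\gamma<1/2$, then $\mathrm{mmse}_n\to E_0$.*

*(ii) If $1/2<\gamma<\gamma_\theta$, then $\liminf\mathrm{mmse}_n=0$ and $\limsup\mathrm{mmse}_n=E_0$.*

*(iii) If $\gamma>\gamma_\theta$, then $\mathrm{mmse}_n\to0$.*

**Remark 10.** A sharp threshold exists in this model exactly when $\mu=2$. For the alphabet $\{1,\pi\}$, its existence is therefore equivalent to the conjecture that $\pi$ has irrationality exponent $2$. Zeilberger and Zudilin (2020) proved the upper bound $7.104$ for that exponent.

**Proof.** For real $K\ge1$, let $M(K)$ count the pairs $(p,q)\in\mathbb Z^2$ with $|q|\le K$ and $|q\theta-p|\le1/(3K)$. Since $\sigma\asymp1/K$, Lemma 5 gives $M_n(\mathcal A)\asymp M(K)$. It also shows that changing $K$ by a bounded factor changes $M(K)$ by a bounded factor. We may therefore let $K$ range over the reals. We claim that
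$$\liminf_{K\to\infty}\frac{\log M(K)}{\log K}=0,\qquad \limsup_{K\to\infty}\frac{\log M(K)}{\log K}=1-\frac2\mu. \tag{11}$$

Two counted pairs have an integer determinant of absolute value
$$|q(q'\theta-p')-q'(q\theta-p)|\le2/3,$$
so they are proportional. If $M(K)>1$, all counted pairs are thus multiples $t(p,q)$ of one primitive pair with $q\ge1$, and
$$|t|\le\min\Big\{\frac Kq,\ \frac1{3K|q\theta-p|}\Big\}.$$
This minimum is at most $K$. For $\nu>\mu$ we have $|q\theta-p|\ge cq^{1-\nu}$. Considering separately $q\ge K^{2/\nu}$ and $q<K^{2/\nu}$ then bounds the minimum by $CK^{1-2/\nu}$.

For $2<\nu<\mu$, take arbitrarily large $q$ with $|q\theta-p|\le q^{1-\nu}$, and set $K=q^{\nu/2}$. All multiples of $(p,q)$ with $|t|\le K^{1-2/\nu}/3$ are counted. Together with $M(K)\ge1$, these bounds prove the second part of (11).

By Hurwitz's theorem, there are coprime pairs $(p',q')$ with $q'$ arbitrarily large and $|q'\theta-p'|<1/(2q')$. At $K=q'$, each counted pair has determinant less than $5/6$ in absolute value with $(p',q')$. It is therefore a multiple of $(p',q')$, so $M(q')\le3$. This proves the first part.

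Thus $\rho_n(\mathcal A)$ has upper limit $2$ and lower limit $1+2/\mu$. Every singleton in $\mathcal D$ has $\rho_n=1$ for large $n$, because $\sigma\to0$. Along a subsequence with $\rho_n\to\rho$,
$$f(\emptyset)=1,\qquad f(\mathcal A)=\gamma\rho(\mathcal A),\qquad f(\{1\})=f(\{\theta\})=\tfrac12+\gamma\ge\tfrac12\big(f(\emptyset)+f(\mathcal A)\big).$$
By Theorem 1, $\mathrm{mmse}_n$ tends along it to $E_0$ if $\gamma\rho(\mathcal A)<1$, and to $0$ if $\gamma\rho(\mathcal A)>1$. All three statements follow. ∎

Our last result shows that confusable letters can contribute to the MMSE. Their positions are known, but separating their values is a proportional-regime regression problem in which the hidden letters act as noise.

Let $V$ be a nonconstant random variable with finitely many values, all nonnegative integers. For $\lambda\in(0,1/2)$, define
$$f_{\rm RS}(E)=\frac\delta2\Big[\log\Big(1+\frac E{1-\lambda}\Big)-\frac E{E+1-\lambda}\Big]+\lambda\,I\Big(V;\,V+\sqrt{\tfrac{E+1-\lambda}{\delta}}\,W\Big).$$

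**Theorem 11.** *Let $\xi$ be uniform on $\{\pm1\}$, and let the noise have exponent $\beta>2$. Let a draw from $P_0$ equal $1$ with probability $1-\lambda$ and $\sqrt2+V$ otherwise. Suppose that $\lambda<\gamma<1-\lambda$, and that $f_{\rm RS}$ has a unique minimizer $E_*$ on $[0,\lambda\operatorname{Var}V]$. Then $T_*=\{1\}$, $0<E_*<\lambda\operatorname{Var}V$, and*
$$\mathrm{mmse}_n\to1-\lambda+E_* .$$

**Proof.** We have $f(\{1\})=\lambda+\gamma<1=f(\emptyset)$. Other singletons have $f\ge1-\lambda+\gamma$. Larger sets have rank two, so $f\ge2\gamma$. Thus $T_*=\{1\}$.

By the I–MMSE identity, $f_{\rm RS}'(E)$ has the sign of $E-\lambda e(E)$, where $e(E)\in(0,\operatorname{Var}V)$ is the MMSE of the scalar channel in $f_{\rm RS}$. So $E_*$ is interior.

We use two lemmas, proved in Appendices B and C. In both, $N=\lambda k+O(\sqrt k)$ and $j=(1-\lambda)k+O(\sqrt k)$ are deterministic integers.

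**Lemma 12.** *Let $N'\le N$ with $N'=N-o(k)$. Let $\boldsymbol\Phi$ be an $m\times N'$ Rademacher matrix, let $\mathbf V$ have i.i.d. entries distributed as $V$, and let $\mathbf Z$ have i.i.d. entries, each a sum of $j$ independent uniform signs. Take these three objects independent. The MMSE of $\mathbf V$ given $(\boldsymbol\Phi,\boldsymbol\Phi\mathbf V+\mathbf Z)$ is at least $kE_*-o(k)$. If $N'=N$, an estimator that does not use $j$ has mean-square error $kE_*+o(k)$.*

**Lemma 13.** *Let $\boldsymbol\Xi'$ be an $m\times(n-N)$ Rademacher matrix, and let $\mathbf Z$ be the sum of a uniformly random set of $j$ of its columns. If $\gamma<1-\lambda$, then $I(\boldsymbol\Xi';\mathbf Z)=o(k)$.*

*Step 1: locating the irrational letters.* Let $\mathcal J=\{i:S_i\notin\{0,1\}\}$, and write $S_i=\sqrt2+V_i$ on $\mathcal J$. Let $\boldsymbol\Phi$ and $\boldsymbol\Xi'$ consist of the columns inside and outside $\mathcal J$. Let $\mathbf Z$ be the sum of the columns with $S_i=1$. Then
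$$\boldsymbol\Xi\mathbf S=\mathbf u+\sqrt2\,\mathbf w,\qquad \mathbf u=\boldsymbol\Phi\mathbf V+\mathbf Z,\qquad \mathbf w=\boldsymbol\Xi\mathbf 1_{\mathcal J}.$$
The integer vectors $\mathbf u,\mathbf w$ have entries bounded by $K\log n$ w.h.p. Since $|x^2-2y^2|\ge1$ for nonzero integer pairs, distinct numbers $u+\sqrt2w$ in this range are at least $1/(5K\log n)$ apart. As $\beta>2$, rounding recovers $\mathbf u$ and $\mathbf w$ w.h.p.

Fix $0<\varepsilon<\gamma-\lambda$. We claim that w.h.p. $\mathcal J$ is the only set of size at most $(\lambda+\varepsilon)k$ that produces $\mathbf w$. A set differing from $\mathcal J$ in $s\ge1$ positions does so with probability at most $\min\{1/2,s^{-1/2}\}^m$. There are $e^{o(k)}$ sets with $s\le k/\log^2n$, and at most $e^{(\lambda+\varepsilon+o(1))\Lambda}$ sets in all. The union bound is
$$e^{o(k)}2^{-m}+e^{(\lambda+\varepsilon-\gamma+o(1))\Lambda}\to0 .$$

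So the data determine $\mathcal G=(\boldsymbol\Xi,\mathcal J,\mathbf u)$ w.h.p. They are also a noisy function of $\mathcal G$. Replacing the data by $\mathcal G$ therefore changes the MMSE of $\mathbf S$, or of $(\mathbf 1\{S_i=1\})_i$, by $o(k)$. To control the failure event, project the estimate onto a ball of radius $C\sqrt k$ that contains the target except with probability $e^{-ck}$.

By (8), the MMSE of the indicator vector is $(1-\lambda)k-\mathbb EN_{11}=(1-\lambda)k+o(k)$. Splitting the coordinates into $\mathcal J$ and its complement gives
$$k\,\mathrm{mmse}_n=(1-\lambda)k+\mathbb E\|\mathbf V-\mathbb E[\mathbf V\mid\mathcal G]\|^2+o(k). \tag{12}$$

*Step 2: estimating their values.* Condition on $\mathcal J$ and on the number $j$ of entries equal to $1$, and put $N=|\mathcal J|$. Both counts have standard deviation $O(\sqrt k)$, and the loss is at most $CN$. It therefore suffices to treat counts as in the two lemmas. The estimator in Lemma 12 bounds the expectation in (12) by $kE_*+o(k)$.

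For the lower bound, reveal $j$. The pair $(\boldsymbol\Phi,\mathbf V)$ is independent of $(\boldsymbol\Xi',\mathbf Z)$. By Lemma 13,
$$I(\mathbf V;\boldsymbol\Xi'\mid\boldsymbol\Phi,\mathbf u)\le I(\boldsymbol\Xi';\boldsymbol\Phi,\mathbf V,\mathbf Z)=I(\boldsymbol\Xi';\mathbf Z)\le\eta^2k$$
for some positive $\eta=\eta_n\to0$.

We now reveal a few coordinates, as in Montanari (2008). By the chain rule, some $i\le\lceil\eta k\rceil$ satisfies
$$I(V_i;\boldsymbol\Xi'\mid\boldsymbol\Phi,\mathbf u,V_1,\dots,V_{i-1})\le\eta.$$
By symmetry, $V_i$ can be replaced here by any $V_l$ with $l\ge i$. Pinsker's inequality shows that, once $V_1,\dots,V_{i-1}$ are revealed, withholding $\boldsymbol\Xi'$ increases the total MMSE by $O(\eta k)$. After subtracting the revealed terms, what remains is the model of Lemma 12 with $N'=N-i+1$. The expectation in (12) is thus at least $kE_*-o(k)$. ∎

## 5. Explicit Evaluations

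Take a Rademacher design and algebraic letters that are linearly independent over $\mathbb Q$. Then $r(T)=|T|$ for $T\subseteq\mathcal A$, no pair is confusable, and (10) becomes
$$i_n\to\min\Big\{\gamma\beta,\ \sum_a\min(p_a,\gamma)\Big\}.$$
If the first term is strictly smaller, then $\mathrm{mmse}_n\to E_0$. If the second is strictly smaller and $\gamma$ equals no $p_a$, then
$$\mathrm{mmse}_n\to\sum_{a:\,p_a>\gamma}p_aa^2 .$$
The rarest letters are found first, whatever their magnitudes. This differs from the Gaussian staircase of Luneau et al. (2020).

The following limits are for $\alpha=1/2$ and $\Delta_n=k^{-4}$, so that $\gamma=\delta/2$.

| Design law | Prior $P_0$ | Limit of $\mathrm{mmse}_n$ |
|---|---|---|
| Gaussian | any finite alphabet | drops from $E_0$ to $0$ at $\delta=1/2$ |
| Rademacher | any rational alphabet | drops from $E_0$ to $0$ at $\delta=2$ |
| Rademacher | uniform on $\{1,\sqrt2\}$ | drops from $E_0$ to $0$ at $\delta=1$ |
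| Rademacher | masses $\frac14,\frac34$ on $1,\sqrt2$ | drops from $\frac74$ to $\frac32$ at $\delta=\frac12$, then to $0$ at $\delta=\frac32$ |
| uniform on $\sqrt{2/3}\,\{\pm1,\pm\sqrt2\}$ | any rational alphabet | drops from $E_0$ to $0$ at $\delta=1$ |

The second and third rows show that the limit is discontinuous in the alphabet. Replacing $\sqrt2$ by any fixed rational approximation doubles the number of observations needed.

## Appendix A.

This appendix proves Lemma 3. We may assume $T\ne\emptyset$.

*Case G.* The Gaussian maximum-entropy bound gives $I(Z;Z+\sigma W)\le\frac12\log(1+\|\mathbf x\|^2/\sigma^2)$. This proves (a).

For (b), choose $a\in T$ and keep only $j=\lceil\varepsilon k\rceil$ entries equal to $a$. Then $Q(Z;\sigma)\le Q(\xi_1+\dots+\xi_j;\sigma/|a|)$. Let $\varphi$ be the characteristic function of $\xi$. The inequality of Esseen (1966) states that, for every $t>0$,
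$$Q(\xi_1+\dots+\xi_j;t)\le Ct\int_{|u|\le1/t}|\varphi(u)|^j\,du .$$
Choose $u_0>0$ such that $|\varphi(u)|\le e^{-u^2/4}$ for $|u|\le u_0$. Taking $t=\max\{\sigma/|a|,1/u_0\}$ gives $Q(Z;\sigma)\le C(1+\sigma)/K$, which suffices when $\beta\le1$.

Under Cramér's condition, $\sup_{|u|\ge u_0}|\varphi(u)|<1$. Taking $t=\sigma/|a|$ then gives $Q(Z;\sigma)\le C(\sigma/K+e^{-ck})$, which suffices for every $\beta$.

*Case F.* Let $\mathcal C$ be the convex body whose integer points are counted in (1). For $\mathbf x$ with entries in $T\cup\{0\}$, let $G_{a,l}$ count the indices $i$ with $x_i=a$ and $\Xi_{1i}=t_l$, for $1\le l\le\ell$. Then $\mathbf G\in\mathbb Z^d$ and
$$Z=t_0\sum_ix_i+\langle\mathbf G,\mathbf g\rangle .$$
In particular $H(Z)\le d\log(n+1)$, which gives the first bound in (a).

Let $\mathcal B$ be the cube of radius $K\log n$ centred at $\mathbb E\mathbf G$. If each element of $T$ occurs at most $2k$ times, Hoeffding's inequality gives
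$$\mathbb P(\mathbf G\notin\mathcal B)\le2d\,e^{-\log^2n}. \tag{13}$$

Suppose $\lfloor Z/\sigma\rfloor$ takes $P$ values on the event $\mathbf G\in\mathcal B$. At least $P/3$ of them are congruent modulo $3$. Choose one vector $\mathbf G\in\mathcal B$ for each of these. The corresponding values of $Z$ are more than $2\sigma$ apart, so the sets $\mathbf G+(\mathcal C\cap\mathbb Z^d)$ are disjoint. They all lie in a cube of radius $K\log n+K$. Therefore
$$P\le\frac{C(K\log n)^d}{M_n(T)}=K^{\rho_n(T)+o(1)}.$$
With (13), this gives $H(\lfloor Z/\sigma\rfloor)\le(\rho_n(T)+o(1))\log K$. Given $\lfloor Z/\sigma\rfloor$, the variance of $Z$ is at most $\sigma^2$. Hence $I(Z;Z+\sigma W)\le H(\lfloor Z/\sigma\rfloor)+\frac12\log2$, which proves (a).

For (b), discard independent summands so that each element of $T$ occurs exactly $\lceil\varepsilon k\rceil$ times and all other entries vanish. Then $\mathbf G$ consists of $|T|$ independent multinomial vectors, each with $\ell$ free coordinates. By Stirling's formula, its point masses are at most $CK^{-d}$.

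Two vectors in $\mathcal B$ whose values of $Z$ lie in one interval of length $\sigma$ differ by an element of $(2\log n)\mathcal C$. Lemma 5 and (13) give
$$Q(Z;\sigma)\le C(\log n)^dM_n(T)K^{-d}+2d\,e^{-\log^2n}=K^{-\rho_n(T)+o(1)}.\qquad∎$$

## Appendix B.

This appendix proves Lemma 12. We use the overlap theorem of Barbier et al. (2019, Theorem 2), which allows independent centred unit-variance design entries with bounded third moments. In our normalization it reads as follows.

**Lemma 14.** *Let $\boldsymbol\Phi$ and $\mathbf V$ be as in Lemma 12, so that $m/N'\to\delta/\lambda$. Observe $\boldsymbol\Phi$ and $\boldsymbol\Phi\mathbf V+\sqrt{(1-\lambda)N'/\lambda}\,\mathbf W$, and let $\mathbf V'$ be a posterior sample. If $f_{\rm RS}$ has the unique minimizer $E_*$, then $|\langle\mathbf V,\mathbf V'\rangle|/N'\to\mathbb EV^2-E_*/\lambda$ in probability.*

Since $V$ is nonnegative and bounded, the absolute value can be dropped and the convergence holds in $L^2$. Let $\bar{\mathbf V}$ and $\boldsymbol\Gamma$ be the posterior mean and covariance in this model. By conditional Jensen, $\langle\mathbf V,\bar{\mathbf V}\rangle/N'$ and $\|\bar{\mathbf V}\|^2/N'$ have the same $L^2$ limit. Consequently
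$$\frac{\|\mathbf V-\bar{\mathbf V}\|^2}k\to E_*\ \text{ in probability},\qquad \mathbb E\operatorname{tr}\boldsymbol\Gamma^2=\mathbb E\langle\mathbf V-\bar{\mathbf V},\mathbf V'-\bar{\mathbf V}\rangle^2=o(k^2). \tag{14}$$

Let $\hat{\mathbf V}$ be any estimator, possibly randomized, with entries in $[0,\max V]$. Then
$$\mathbb E\langle\mathbf V-\bar{\mathbf V},\bar{\mathbf V}-\hat{\mathbf V}\rangle^2\le Ck\,\mathbb E\|\boldsymbol\Gamma\|_{\rm op}=o(k^2).$$
Expanding the square shows that, for every $\varepsilon>0$,
$$\mathbb P\big(\|\mathbf V-\hat{\mathbf V}\|^2<(E_*-\varepsilon)k\big)\to0. \tag{15}$$
An estimator may add noise to its input. So (15) also holds when the Gaussian noise variance is increased to $v=(1-\lambda)N/\lambda=j+O(\sqrt k)$.

We pass to binomial noise by dithering, as in Carter (2002). Let $\mathbf u=\boldsymbol\Phi\mathbf V+\mathbf Z$ and $\tilde{\mathbf u}=\mathbf u+\mathbf U$, where $\mathbf U$ is independent and uniform on $[-1,1]^m$. The entropy of $\mathrm{Bin}(j,1/2)$ is $\frac12\log(\pi ej/2)+O(1/j)$ (Jacquet and Szpankowski, 1999). Hence $h(Z_1+U_1)=\frac12\log(2\pi ej)+O(1/j)$, and
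$$D_{\rm KL}\big(Z_1+U_1\,\|\,\mathcal N(0,v)\big)=\frac12\Big(\log\frac vj+\frac jv-1\Big)+O(1/k)=O(1/k).$$

The law of $(\boldsymbol\Phi,\mathbf V,\tilde{\mathbf u})$ therefore has bounded relative entropy with respect to its Gaussian-noise counterpart. Events of vanishing probability in the Gaussian model thus have vanishing probability in the dithered model. When $N'=N$, apply the Gaussian posterior mean to $\tilde{\mathbf u}$. This estimator does not use $j$, and (14) gives it mean-square error $kE_*+o(k)$.

For the lower bound, every entry of $\mathbf u$ has the parity of $j+\sum_iV_i$. So $\mathbf u$ is obtained from $\tilde{\mathbf u}$ by rounding either to even integers or to odd integers. The posterior mean based on $(\boldsymbol\Phi,\mathbf u)$ therefore always equals one of two fixed estimators based on $(\boldsymbol\Phi,\tilde{\mathbf u})$. Both satisfy (15), so its mean-square error is at least $kE_*-o(k)$. ∎

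## Appendix C.

This appendix proves Lemma 13. Let $\mathcal L=\mathbb P(\mathbf Z\mid\boldsymbol\Xi')/\mathbb P(\mathbf Z)$, evaluated at the observed $\mathbf Z$, and let $\mathcal E=\{\|\mathbf Z\|_\infty\le K\log n\}$. We always have $\log\mathcal L\le mj\log2$, and $\mathbb P(\mathcal E^c)$ decays faster than every power of $n$. By Jensen's inequality,
$$I(\boldsymbol\Xi';\mathbf Z)=\mathbb E\log\mathcal L\le\log\big(1+\mathbb E[\mathcal L\mathbf 1_{\mathcal E}]\big)+o(1). \tag{16}$$

Choose two $j$-sets of columns independently, and let $L$ be the size of their intersection. Independence of the rows gives
$$\mathbb E[\mathcal L\mathbf 1_{\mathcal E}]=\mathbb E\,\chi(L)^m,\qquad \chi(s)=\sum_{|z|\le K\log n}\mathbb P(Z'=z\mid Z=z).$$
Here $Z$ and $Z'$ are sums of $j$ uniform signs with $s$ signs in common, and $z$ runs over values of $Z$. Counting terms gives $\chi(s)\le3K\log n$.

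Also, $\chi(s)$ is at most the trace of the operator $\phi\mapsto\mathbb E[\phi(Z')\mid Z]$. The elementary symmetric polynomials $e_0,\dots,e_j$ in the $j$ signs form an orthogonal basis for the functions of their sum (the Krawtchouk basis). Writing $e_i'$ for the same polynomial in the signs of $Z'$, we have $\mathbb Ee_i^2=\binom ji$ and $\mathbb Ee_ie_i'=\binom si$. Hence, for $s<j$,
$$\chi(s)\le\sum_{i=0}^s\binom si\Big/\binom ji\le\sum_{i\ge0}(s/j)^i=\frac1{1-s/j}.$$

For large $n$, $\mathbb P(L\ge s)\le2^j(2k/n)^s$. Splitting at $L=\varepsilon j$ and $L=(1-\varepsilon)j$ gives
$$\mathbb E\,\chi(L)^m\le(1-\varepsilon)^{-m}+\varepsilon^{-m}2^j\Big(\frac{2k}n\Big)^{\varepsilon j}+(3K\log n)^m\,2^j\Big(\frac{2k}n\Big)^{(1-\varepsilon)j}.$$
The second term tends to zero. The third equals $\exp\{(\gamma-(1-\varepsilon)(1-\lambda)+o(1))\Lambda\}$, which tends to zero for small $\varepsilon$. By (16),
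$$\limsup\frac{I(\boldsymbol\Xi';\mathbf Z)}k\le\delta\log\frac1{1-\varepsilon}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
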